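# Pareto Efficiency and Weighted Sums in Non-Convex Cooperative Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study $N$-player cooperative differential games without convexity assumptions. Suppose that the players can change over from any admissible trajectory to any other at an extra cost of at most $\Delta$. We prove that every Pareto efficient control then minimizes some weighted sum of the costs globally, up to an error $10N\Delta$. The horizon may be finite or infinite, and the order $N\Delta$ is optimal. Applied to needle variations, this estimate yields Engwerda's maximum principle for Pareto efficient controls. Under additional uniform smoothness, normality and boundedness assumptions, the weights of that principle have error $O(\sqrt T)$ on a horizon $T$, which is again optimal. For the time-invariant, finite-horizon, indefinite linear quadratic game with positive definite control weights, we characterize the efficient controls and the horizons for which they exist for every initial state. Here the state dimension and the number of players are arbitrary.

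**Keywords:** Pareto efficiency, cooperative differential games, duality gap, maximum principle, LQ theory.
**JEL codes:** C61, C71, C73.

## 1 Introduction

Consider $N$ players who jointly choose an open-loop control $u=(u_1,\dots,u_N)$ from an admissible set $\mathcal U$. Player $i$ wants to minimize

$$J_i(u)=\int_0^T g_i(t,x(t),u(t))\,dt+h_i(x(T)),\tag{1}$$

where

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n.\tag{2}$$

We assume that each $u\in\mathcal U$ determines a unique trajectory $x^u$ and has finite costs. The set $\mathcal U$ may incorporate control and state constraints. If $T=\infty$, we take $h_i=0$ and require the integrals to converge.

Write $J=(J_1,\dots,J_N)$ and read vector inequalities componentwise. A control $u$ *dominates* $\hat u$ if $J(u)\le J(\hat u)$ and $J(u)\ne J(\hat u)$. It does so *strictly* if all $N$ inequalities are strict. A control is *Pareto efficient* if it is not dominated, and *weakly efficient* if it is not strictly dominated. Let $\mathcal A$ be the unit simplex of $\mathbb R^N$. For $\alpha\in\mathcal A$, a subscript $\alpha$ denotes a weighted sum, as in $J_\alpha=\sum_i\alpha_iJ_i$.

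Engwerda [7, Theorem 2.6], [8] proved that an efficient control satisfies the maximum principle for some $J_\alpha$. He pointed out that this does not say whether $J_\alpha$ is minimized [7, Remark 2.7]. Later work covers infinite horizons [15, 16], weaker differentiability and infinite-dimensional states [9], and second-order conditions [5] (see also [2]). These necessary conditions are local. Global statements are known under convexity, for games that are linear in the state (by Lyapunov's theorem, cf. [13]), and for special linear quadratic problems [7, 18].

Our main result, Theorem 2.4, is a global form of Engwerda's theorem. It bounds $J_\alpha(\hat u)-\inf J_\alpha$ by $10N$ times the cost of one change of trajectory. It needs neither convexity nor smoothness, and it has the maximum principle as its infinitesimal case (Corollary 2.6). Under uniform controllability or contraction the bound does not depend on the horizon. The weighted-sum condition is then necessary and sufficient up to a constant, although the costs themselves may grow like $T$.

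The closest results that we know are the following two. Aubin and Ekeland [3] bound the duality gap of a separable problem in terms of the number of constraints. Their method does not apply directly here, because the periods are coupled through the state. Burago [4] showed that a periodic metric lies within bounded distance of its stable norm, by cutting a curve into few pieces and rejoining them. We borrow that idea. The new ingredient is Lemma 2.2, which reproduces a mixture of *any number* of trajectories with fewer than $10N$ switches.

Section 2 contains these results and two examples showing that the orders are optimal. Section 3 treats the linear quadratic game, where a finite switching bound need not exist. It settles the non-scalar case left open in [7, Section 4]. Section 4 lists open problems.

## 2 Conditions for the General Case

We repeatedly use the following form of the separation theorem.

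**(S)** If a nonempty convex set in $\mathbb R^N$ contains no vector with all entries negative, then some $\alpha\in\mathcal A$ satisfies $\alpha\cdot y\ge0$ on that set.

We begin with two lemmas on switching. Fix continuous functions $F^1,\dots,F^k:[0,1]\to\mathbb R^N$. Step functions on $[0,1)$ are taken right-continuous with finitely many jumps. If $d$ is a step function with value $d^l\in\mathbb R^k$ on $[t_l,t_{l+1})$, put

$$I(d)=\sum_l\sum_{j=1}^k d^l_j\,\big(F^j(t_{l+1})-F^j(t_l)\big)\in\mathbb R^N .$$

This does not depend on the partition used, and it is linear in $d$.

For $q=1$ the next lemma is the theorem of Hobby and Rice [11], with the proof of [14]. Nested cuts of the kind used below appear in [12].

**Lemma 2.1** *Let $d_1,\dots,d_q$ be $\mathbb R^k$-valued step functions, and let $c$ be an integer with $0\le c<q$. There is a step function $\varepsilon:[0,1)\to[-1,1]^q$ with at most $N/(c+1)$ jumps such that $I(\sum_r\varepsilon_rd_r)=0$ and, at every $t$, at least $q-c$ of the numbers $\varepsilon_r(t)$ equal $\pm1$.*

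**Proof.** For a unit vector $z=(z_0,\dots,z_c)$, cut $[0,q]$ into consecutive intervals of lengths $qz_0^2,\dots,qz_c^2$. Consider the function equal to $\operatorname{sign}z_m$ on the $m$-th interval, and let $E_r(z)$ be its integral over $[r-1,r]$. The map $E=(E_1,\dots,E_q)$ is continuous and odd, with values in $[-1,1]^q$. There are only $c$ cuts, so at least $q-c$ of its coordinates equal $\pm1$.

Let $M=\lfloor N/(c+1)\rfloor+1$. For a unit vector $y=(y_1,\dots,y_M)\in(\mathbb R^{c+1})^M$, put $t_l=|y_1|^2+\dots+|y_l|^2$, $t_0=0$, and $\varepsilon(t)=E(y_l/|y_l|)$ on $[t_{l-1},t_l)$. With $D_r(t)=I(d_r1_{[0,t)})$ we have

$$I\Big(\sum_r\varepsilon_rd_r\Big)=\sum_{l:\,y_l\ne0}\ \sum_rE_r(y_l/|y_l|)\,\big(D_r(t_l)-D_r(t_{l-1})\big).$$

The right-hand side is odd in $y$. It is also continuous, including where some $y_l=0$, because $E$ is bounded and each $D_r$ is continuous. The sphere has dimension $M(c+1)-1\ge N$, so the Borsuk–Ulam theorem gives a zero. $\square$

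Call a step function *pure* if its values are standard basis vectors $e_j$ of $\mathbb R^k$.

**Lemma 2.2** *For every $\theta$ in the unit simplex of $\mathbb R^k$ there is a pure step function $\sigma$ with fewer than $10N$ jumps such that*

$$I(\sigma)=\sum_j\theta_j\big(F^j(1)-F^j(0)\big).$$

The point is that the bound does not depend on $k$. By comparison, Alon's necklace theorem [1] uses $(k-1)N$ cuts to divide $N$ measures into $k$ equal shares. Step 2 below adapts an argument of Stromquist and Woodall [17].

**Proof.** We may assume $k\ge2$. Start with the constant function $\pi=\theta$. We modify $\pi$ while keeping its values in the simplex and $I(\pi)$ fixed.

*Step 1: reduction to two labels at each time.* Suppose that $\pi$ is constant on the cells of a partition, and that on each cell it is supported in a set of $m\ge3$ labels. The set may depend on the cell. Put $q=\lfloor m/3\rfloor$ and $c=\lfloor q/2\rfloor$.

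On each cell choose $q$ disjoint triples from these $m$ labels. If the $r$-th triple is, say, $\{1,2,3\}$ with $\pi_1\le\pi_2\le\pi_3$, define on that cell

$$d_r=-\pi_1e_1+\pi_2e_2+(\pi_1-\pi_2)e_3 .$$

For $|\varepsilon_r|\le1$, adding $\varepsilon_rd_r$ to $\pi$ keeps the three coordinates nonnegative and preserves their sum. The first coordinate vanishes if $\varepsilon_r=1$, and the second vanishes if $\varepsilon_r=-1$.

Take $\varepsilon$ from Lemma 2.1 and replace $\pi$ by $\pi+\sum_r\varepsilon_rd_r$. This preserves $I(\pi)$, adds at most $N/(c+1)$ partition points, and lowers $m$ by $q-c$. Starting from $m=k$, repeat until $m=2$.

To count the partition points, note that

$$(c+1)(q-c)=w(q):=\lfloor(q+1)^2/4\rfloor .$$

Each unit decrease of $m$ in a round therefore costs at most $N/w(q)$ points. Since $w$ is increasing, the decrease from $m'$ to $m'-1$ costs at most $N/w(\lfloor m'/3\rfloor)$. The final number $s$ of partition points thus satisfies

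$$s\le3N\sum_{q\ge1}\frac1{w(q)}=3N\sum_{j\ge1}\Big(\frac1{j^2}+\frac1{j(j+1)}\Big)<3N(1.65+1)<8N.$$

*Step 2: reduction to one label.* Fix the $s+1$ cells and the pair of labels on each cell. For $a\in[0,1]^{s+1}$, let $\pi_a$ give weights $a_l$ and $1-a_l$ to the two labels of cell $l$. We claim that $I(\pi_a)=I(\sigma)$ for some pure $\sigma$ with at most $s+2N$ jumps.

For $a\in2^{-\nu}\mathbb Z^{s+1}$ we use induction on $\nu$. If $\nu=0$, then $\pi_a$ is itself pure. Otherwise write $a=(a'+a'')/2$, where $a'_l=1$ if $a_l\ge1/2$ and $a'_l=0$ if not. Then $a''\in[0,1]^{s+1}\cap2^{1-\nu}\mathbb Z^{s+1}$.

The function $\sigma'=\pi_{a'}$ is pure and has at most $s$ jumps. By induction, $I(\pi_{a''})=I(\sigma'')$ for a pure $\sigma''$ with at most $s+2N$ jumps. Lemma 2.1 with $q=1$ and $c=0$ gives a $\pm1$-valued $\varepsilon$ with at most $N$ jumps such that $I(\varepsilon(\sigma'-\sigma''))=0$. The two functions

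$$\sigma_\pm=\tfrac12(\sigma'+\sigma'')\pm\tfrac12\varepsilon(\sigma'-\sigma'')$$

are pure and satisfy $I(\sigma_\pm)=I(\pi_a)$. Between jumps of $\varepsilon$ they coincide with $\sigma'$ and $\sigma''$ in some order. Together they therefore have at most $s+(s+2N)+2N$ jumps, and one of them has at most $s+2N$.

The values $I(\sigma)$ of pure functions with at most $s+2N$ jumps form a compact set. Indeed, there are finitely many label sequences, and $I$ is continuous in the switching times. So the claim extends to all $a$. Finally, $s+2N<10N$. $\square$

We now define the cost of changing trajectory. Choose a continuous function $P(t,x)$ with values in $\mathbb R^N$, which serves as an accounting value of the state. The choice $P=0$ is allowed. For $u\in\mathcal U$ put

$$\varphi^u_i(t)=\int_t^Tg_i(s,x^u(s),u(s))\,ds+h_i(x^u(T))-P_i(t,x^u(t)).$$

If $T=\infty$, we require $P(t,x^u(t))\to0$ for all $u\in\mathcal U$ and set $\varphi^u(\infty)=0$. In both cases $\varphi^u$ is continuous on $[0,T]$.

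**Definition 2.3** A number $\Delta\ge0$ is a *switching bound* if the following holds for some $P$. For all $u,v\in\mathcal U$ and $t\in[0,T]$ there is $w\in\mathcal U$ with $w=u$ on $[0,t)$ and

$$\varphi^w_i(t)\le\varphi^v_i(t)+\Delta,\qquad i=1,\dots,N.$$

For $\hat u\in\mathcal U$ define

$$e(\hat u)=\sup_{u\in\mathcal U}\min_i\big(J_i(\hat u)-J_i(u)\big),\qquad \gamma_\alpha(\hat u)=J_\alpha(\hat u)-\inf_{u\in\mathcal U}J_\alpha(u).$$

Thus $\hat u$ is weakly efficient if and only if $e(\hat u)=0$.

**Theorem 2.4** *Let $T\le\infty$, and let $\Delta$ be a switching bound for the game (1,2). Then every $\hat u\in\mathcal U$ satisfies*

$$e(\hat u)\le\min_{\alpha\in\mathcal A}\gamma_\alpha(\hat u)\le e(\hat u)+10N\Delta .$$

*In particular, if $\hat u$ is weakly efficient, there is an $\alpha\in\mathcal A$ such that*

$$J_\alpha(\hat u)\le J_\alpha(u)+10N\Delta\qquad\text{for all }u\in\mathcal U.\tag{3}$$

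**Proof.** The first inequality holds because a minimum does not exceed a weighted average. For the second we may assume $e(\hat u)<\infty$.

Let $y=\sum_{j=1}^k\theta_jJ(u^j)$ be a point of the convex hull of $J(\mathcal U)$, and write $\varphi^j=\varphi^{u^j}$. Identify $[0,T]$ with $[0,1]$ by an increasing homeomorphism, and apply Lemma 2.2 to $F^j=-\varphi^j$. We obtain times $0=t_0<\dots<t_{s+1}=T$ and labels $j_0,\dots,j_s$, with $s+1\le10N$, such that

$$\sum_{l=0}^s\big(\varphi^{j_l}(t_l)-\varphi^{j_l}(t_{l+1})\big)=\sum_j\theta_j\big(\varphi^j(0)-\varphi^j(T)\big).\tag{4}$$

We construct controls backwards, starting with $w_s=u^{j_s}$. Given $w_{l+1}$, Definition 2.3 provides a control $w_l$ that equals $u^{j_l}$ on $[0,t_{l+1})$ and satisfies $\varphi^{w_l}(t_{l+1})\le\varphi^{w_{l+1}}(t_{l+1})+\Delta\mathbf 1$. Here $\mathbf 1=(1,\dots,1)$. Since $w_l$ and $u^{j_l}$ agree before $t_{l+1}$,

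$$\varphi^{w_l}(t_l)\le\varphi^{j_l}(t_l)-\varphi^{j_l}(t_{l+1})+\varphi^{w_{l+1}}(t_{l+1})+\Delta\mathbf 1 .$$

Definition 2.3 at $t=T$ also gives $\varphi^{j_s}(T)\le\sum_j\theta_j\varphi^j(T)+\Delta\mathbf 1$. Adding these inequalities and using (4), we get

$$\varphi^{w_0}(0)\le\sum_j\theta_j\varphi^j(0)+(s+1)\Delta\mathbf 1.$$

Since $\varphi^u(0)=J(u)-P(0,x_0)$ for every $u$, this implies $J(w_0)\le y+10N\Delta\mathbf 1$.

Hence $\min_i(J_i(\hat u)-y_i)\le e(\hat u)+10N\Delta$ for every $y$ in the convex hull. Apply (S) to that hull translated by $-J(\hat u)+(e(\hat u)+10N\Delta)\mathbf 1$. This gives an $\alpha$ with $\gamma_\alpha(\hat u)\le e(\hat u)+10N\Delta$. The minimum over $\alpha$ is attained because $\gamma_\alpha(\hat u)$ is lower semicontinuous in $\alpha$. $\square$

**Remark 2.5** In each of the following cases there is a switching bound that does not depend on $T$. We take $P=0$ in the first two.

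1. *Uniform controllability.* Let $|g_i|,|h_i|\le M$ along admissible trajectories. Suppose that, whenever $t+\tau<T$, any admissible trajectory can be left at time $t$ and any other one joined at time $t+\tau$ and then followed. Then $\Delta=2M(\tau+1)$ works. If $t+\tau\ge T$, take $w=u$.

2. *Contraction.* Let $\mathcal U$ be closed under concatenation, and let $g_i,h_i$ be $L$-Lipschitz in $x$ on the reachable states. Suppose that any two admissible trajectories driven by the same control after time $t$ satisfy $\|x(s)-x'(s)\|\le De^{-\mu(s-t)}$ for $s\ge t$, where $\mu>0$. Taking for $w$ the concatenation of $u$ and $v$ gives $\Delta=LD(1+1/\mu)$. If $h_i=0$, then $\Delta=LD/\mu$ suffices.

3. *Linearity in the state.* Let $T<\infty$, $f=A(t)x+b(t,u)$ and $g_i=q_i(t)x+r_i(t,u)$. Let $h_i$ be linear and $\mathcal U$ closed under concatenation. Take $P_i=\lambda_i(t)x$, where $\dot\lambda_i=-q_i-\lambda_iA$ and $\lambda_i(T)=h_i'$. Then $\varphi_i^u(t)=\int_t^T(r_i+\lambda_ib)\,ds$, so $\Delta=0$. This recovers the classical exactness of weighted sums for such games, which include [7, Example 2.12]. $\square$

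Next we show that Theorem 2.4 contains [7, Theorem 2.6], in the $N$-player form of [8]. Let $T<\infty$. Let $f$, $g_i$ and their derivatives in $x$ be continuous, and let $h_i$ be $C^1$. Let $\mathcal U$ consist of all piecewise continuous controls with values in a set $\Omega$ for which (2) has a solution on $[0,T]$. Put $H_i(t,x,u,\lambda)=g_i+\lambda f$. Given $\hat u$ with trajectory $\hat x$, define row vectors $\lambda_i$ by

$$\dot\lambda_i=-\partial_xH_i(t,\hat x,\hat u,\lambda_i),\qquad\lambda_i(T)=h_i'(\hat x(T)).$$

**Corollary 2.6** *Under these assumptions, if $\hat u$ is weakly efficient, there is an $\alpha\in\mathcal A$ such that*

$$H_\alpha(t,\hat x(t),\hat u(t),\lambda_\alpha(t))\le H_\alpha(t,\hat x(t),\omega,\lambda_\alpha(t))\tag{5}$$

*for all $\omega\in\Omega$ and all continuity points $t\in(0,T)$ of $\hat u$.*

**Proof.** Since $\mathcal A$ is compact, it suffices to treat finitely many pairs $(\tau_l,\omega_l)$. Let $E=\bigcup_l[\tau_l,\tau_l+\epsilon)$. Let $\mathcal U_\epsilon$ consist of the piecewise continuous controls that equal $\hat u$ off $E$ and that equal $\hat u(t)$ or one of the $\omega_l$ at each $t\in E$. For small $\epsilon$ these controls are admissible. By Gronwall's inequality, $\delta x=x^u-\hat x=O(\epsilon)$ uniformly.

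Take $P_i=\lambda_i(t)x$. Integrating the derivative of $\lambda_i\delta x$ gives

$$\begin{aligned}\varphi_i^u(t)-\varphi_i^{\hat u}(t)&=\int_t^T\big[H_i(s,x^u,u,\lambda_i)-H_i(s,\hat x,\hat u,\lambda_i)-\partial_xH_i(s,\hat x,\hat u,\lambda_i)\delta x\big]ds+o(\epsilon)\\&=\int_t^T\big[H_i(s,\hat x,u,\lambda_i)-H_i(s,\hat x,\hat u,\lambda_i)\big]ds+o(\epsilon),\end{aligned}$$

uniformly in $t$ and $u\in\mathcal U_\epsilon$. The last integral depends only on $u|_{[t,T]}$, and $\mathcal U_\epsilon$ is closed under concatenation. So the game restricted to $\mathcal U_\epsilon$ has a switching bound $o(\epsilon)$.

Theorem 2.4 gives $\alpha_\epsilon$ with $J_{\alpha_\epsilon}(u)-J_{\alpha_\epsilon}(\hat u)\ge-o(\epsilon)$ on $\mathcal U_\epsilon$. Take $u=\omega_l$ on $[\tau_l,\tau_l+\epsilon)$ and $u=\hat u$ elsewhere, and divide by $\epsilon$. Any limit point of $\alpha_\epsilon$ satisfies (5) at all the chosen pairs. $\square$

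The weights in (3) and (5) need not coincide. The next theorem gives a global estimate for the weights in (5).

**Theorem 2.7** *In the setting of Corollary 2.6, let $f$ and $g_i$ also have continuous derivatives in $u$. Let $\Delta$ be a switching bound, let $\hat u$ be weakly efficient, and put $p_i(t)=\partial_uH_i(t,\hat x,\hat u,\lambda_i)$. Assume that there are $K,r,\kappa,M>0$ with the following properties.*

1. *$|p_i|\le2Kr$. For every piecewise continuous $v$ with $|v|\le r$, the control $\hat u+v$ is admissible and $J_i(\hat u+v)\le J_i(\hat u)+\int_0^T(p_iv+K|v|^2)\,dt$.*
2. *$\int_0^T|\sum_i\xi_ip_i|^2dt\ge\kappa T\|\xi\|_1^2$ whenever $\sum_i\xi_i=0$.*
3. *$|J_i(u)-J_i(\hat u)|\le MT$ for all $u\in\mathcal U$.*

*Then the weight $\alpha$ in (5) is unique, and with $\epsilon=10N\Delta$,*

$$\gamma_\alpha(\hat u)\le\epsilon+2M\sqrt{K\epsilon T/\kappa}.$$

**Proof.** By (5), $p_\alpha=0$ almost everywhere, so property 2 gives uniqueness. Theorem 2.4 provides $\beta\in\mathcal A$ with $\gamma_\beta(\hat u)\le\epsilon$. Using $v=-p_\beta^\top/(2K)$ in property 1, we get $\int|p_\beta|^2\le4K\epsilon$. Since $p_\beta=p_\beta-p_\alpha$, property 2 yields $\|\beta-\alpha\|_1\le2\sqrt{K\epsilon/(\kappa T)}$. By property 3, $\gamma_\alpha(\hat u)\le\gamma_\beta(\hat u)+MT\|\beta-\alpha\|_1$. $\square$

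**Example 2.8** *The order $N\Delta$ in (3) is optimal.* Let $N\ge2$ and consider

$$\dot x=-x+u,\qquad x_0=\mathbf 1/N,\qquad J_i=\Psi-m_i,\qquad\Psi=\int_0^T(1-|x|^2)\,dt,\qquad m_i=\int_0^Tx_i\,dt .$$

The controls are measurable with values in $\mathcal A$, so the state stays in $\mathcal A$. Remark 2.5.2, with the $\ell^1$ norm, gives $\Delta=6$ for all $N$ and $T$.

During any period in which $u=e_j$, we have $1-x_j\le e^{-s}$, where $s$ is the time elapsed in that period. Such a period contributes at most $2$ to $\Psi$. For any $u$,

$$m(u)=(1-e^{-T})x_0+\int_0^T(1-e^{s-T})u(s)\,ds$$

is a convex combination of the vectors $m(e_j)$ of the constant controls. Hence $\gamma_\alpha(u)\ge\Psi(u)-2$ for every $\alpha$.

The trajectories form a compact subset of $C[0,T]$. So we can minimize $\max_iJ_i$, and then minimize $\sum_iJ_i$ among the minimizers. This gives a Pareto efficient $\hat u$. Using each $e_j$ for a time $T/N$ gives $\max_iJ_i\le2N+1-T/N$. Since $\sum_im_i=T$, it follows that

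$$\Psi(\hat u)\le2N+1,\qquad m_i(\hat u)\ge T/N-2N-1\quad\text{for all }i.$$

Note that $\Psi=\sum_i\int x_i(1-x_i)\,dt$. If $x_i\le24/25$ throughout, then $m_i\le25\Psi$, which is impossible for large $T$. So every $x_i$ reaches $24/25$. Since $\dot x_i\le1-x_i$, we obtain

$$\int_0^Tx_i(1-x_i)\,dt\ge\tfrac12\big((24/25)^2-N^{-2}\big)>\tfrac13 .$$

Thus, for large $T$, we have $\gamma_\alpha(\hat u)\ge N/3-2$ for all $\alpha\in\mathcal A$, while $\Delta=6$. $\square$

**Example 2.9** *The order $\sqrt T$ in Theorem 2.7 is optimal.* Let $T\ge4$ and $\eta=1/(12\sqrt T)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(x)=0$ for $x\le1/2$ and $\chi(x)=1$ for $x\ge3/4$. Consider

$$\dot x=-x+u,\quad x_0=0,\quad|u|\le1,\qquad J_{1,2}=\int_0^T\big(x^2(1-x)^2-\eta\chi(x)\pm x\big)\,dt .$$

At $\hat u=0$ we have $p_1=-p_2=1-e^{t-T}$, so $\alpha=(\frac12,\frac12)$. Since $\|x\|_{L^2}\le\|u\|_{L^2}$, properties 1–3 hold with $K=4$, $r=1$, $\kappa=1/2$ and $M=6$. Remark 2.5.2 gives a switching bound independent of $T$. The control $u=1$ has $J_\alpha\le\frac12-\eta(T-2)$, so $\gamma_\alpha(\hat u)\ge\sqrt T/12-1$.

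It remains to check that $\hat u$ is Pareto efficient. We show that $\max(J_1,J_2)>0$ unless $x\equiv0$. This is clear if $x\le1/2$ throughout. Otherwise $x$ crosses $[0,1/2]$ with speed at most $2$, which contributes at least $1/120$ to $\int x^2(1-x)^2$. Let $\tau$ be the time spent above $1/2$, and let $b=\int\max(-x,0)\,dt$. Then

$$\max(J_1,J_2)\ge\frac1{120}+\frac{b^2}T-\eta\tau+\Big(\frac\tau2-b\Big)^+\ge\frac1{120}+\frac{b^2}T-2\eta b\ge\frac1{120}-\frac1{144}>0.\qquad\square$$

## 3 The Linear Quadratic Case

Now let $T<\infty$, $\mathcal U=L^2(0,T;\mathbb R^m)$, $\dot x=Ax+Bu$, and

$$J_i(x_0,u)=\int_0^T\big(x^\top Q_ix+2x^\top S_iu+u^\top R_iu\big)\,dt+x(T)^\top Q_{iT}x(T).\tag{6}$$

All matrices are constant and $R_i>0$. The symmetric matrices $Q_i$ and $Q_{iT}$ may be indefinite. Let $\langle\cdot,\cdot\rangle_i$ be the symmetric bilinear form of $J_i$ on pairs $(x_0,u)$, and put $a_i(v)=J_i(0,v)$.

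Given $(x_0,u)$ and $\alpha\in\mathcal A$, define $\lambda_\alpha$ by

$$\dot\lambda=-Q_\alpha x-S_\alpha u-A^\top\lambda,\qquad\lambda(T)=Q_{\alpha T}x(T).$$

It depends linearly on $\alpha$. Integration by parts gives

$$\langle(x_0,u),(y_0,v)\rangle_\alpha=\lambda_\alpha(0)^\top y_0+\int_0^T\big(S_\alpha^\top x+R_\alpha u+B^\top\lambda_\alpha\big)^\top v\,dt.\tag{7}$$

Call $(x_0,u)$ an *$\alpha$-extremal* if $u=-R_\alpha^{-1}(S_\alpha^\top x+B^\top\lambda_\alpha)$. With $\tilde A=A-BR_\alpha^{-1}S_\alpha^\top$, the $\alpha$-extremals are given by

$$\begin{bmatrix}x(t)\\\lambda_\alpha(t)\end{bmatrix}=e^{G_\alpha(t-T)}\begin{bmatrix}I\\Q_{\alpha T}\end{bmatrix}\xi,\qquad G_\alpha=\begin{bmatrix}\tilde A&-BR_\alpha^{-1}B^\top\\S_\alpha R_\alpha^{-1}S_\alpha^\top-Q_\alpha&-\tilde A^\top\end{bmatrix},\qquad\xi\in\mathbb R^n.\tag{8}$$

In particular, they are real-analytic.

Every weakly efficient control is an extremal. To see this, apply (S) to the directional derivatives of $J$ and use (7). By density it also follows that efficiency among piecewise continuous controls is the same as efficiency in $L^2$. Indeed, a control that dominates a weakly efficient one is itself weakly efficient, and hence analytic.

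Define the *critical horizon* $T^*$ as the infimum of those $T>0$ for which some extremal satisfies

$$x(0)=0,\qquad u\not\equiv0,\qquad J_i\le0\quad\text{for all }i.\tag{9}$$

Put $T^*=\infty$ if there is no such $T$. This definition involves only the finite-dimensional family (8).

Call a horizon *degenerate* if some $v\ne0$, extremal or not, has $a_i(v)\le0$ for all $i$. The next lemma uses the standard compactness argument for Legendre forms [10].

**Lemma 3.1** *The degenerate horizons form an interval $[T_0,\infty)$ with $0<T_0\le\infty$. If $T<T_0$, there is a $\delta>0$ such that $\max_ia_i(v)\ge\delta\|v\|^2$ for all $v$.*

**Proof.** The map from $v$ to its trajectory is compact from $L^2$ to $C[0,T]$. So $a_i(v)-\int v^\top R_iv$ is weakly sequentially continuous. Suppose that unit vectors $v_k$ converge weakly to $v$ and that $\limsup_ka_i(v_k)\le0$ for all $i$. Then $a_i(v)\le0$ for all $i$. Also $v\ne0$, because $R_i>0$. This proves the last assertion for every nondegenerate $T$.

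Prefixing a control with a zero segment does not change $a_i$. So every horizon larger than a degenerate one is degenerate. Let degenerate horizons $T_k$ decrease to their infimum $T_0$. Align corresponding unit vectors $v_k$ at the terminal time and extend them by zero. A weak limit point $v$ is nonzero, has $a_i(v)\le0$, and is supported in the last $T_0$ time units. Hence $T_0$ is positive and degenerate. $\square$

**Theorem 3.2** *Consider the game (6) with $R_i>0$ and arbitrary $n$ and $N$. Then $T^*>0$, and the following hold.*

1. *If $T<T^*$, then for every $x_0$ and $u$ there is a Pareto efficient $\hat u$ with $J(x_0,\hat u)\le J(x_0,u)$.*
2. *If $T=T^*$, there is a nonempty open cone of initial states that have no weakly efficient control.*
3. *If $T>T^*$, no initial state has a weakly efficient control.*

*In particular, Pareto solutions exist for every initial state if and only if $T<T^*$.*

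**Proof.** We prove the three statements with $T_0$ in place of $T^*$, and then show that $T_0=T^*$.

Let $T<T_0$. By Lemma 3.1, the set $\{w:J(x_0,w)\le J(x_0,u)\}$ is bounded. Each $J_i$ is weakly sequentially lower semicontinuous, so $\sum_iJ_i$ attains its minimum on this set. Any minimizer is Pareto efficient.

Now let $T\ge T_0$, and take $v\ne0$ with $a_i(v)\le0$ for all $i$. Put $Z=\{i:a_i(v)=0\}$. Let $\Lambda$ be the set of $\alpha\in\mathcal A$ supported in $Z$ for which $(0,v)$ is an $\alpha$-extremal. By (7), $\Lambda$ is compact and convex.

Let $\lambda_\alpha$ be the costate of $(0,v)$. For $\alpha\in\Lambda$ we have $\lambda_\alpha(0)\ne0$, since otherwise (8) would force $v=0$. The compact convex set $\{\lambda_\alpha(0):\alpha\in\Lambda\}$ therefore misses the origin. Consequently

$$O=\{x_0:\lambda_\alpha(0)^\top x_0<0\ \text{ for all }\alpha\in\Lambda\}$$

is a nonempty open cone. It equals $\mathbb R^n$ if $\Lambda=\emptyset$.

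Fix $x_0\in O$. We claim that some $w$ satisfies $\langle(0,v),(x_0,w)\rangle_i<0$ for all $i\in Z$. If not, (S) gives an $\alpha$ supported in $Z$ with $\langle(0,v),(x_0,w)\rangle_\alpha\ge0$ for all $w$. By (7), this means that $\alpha\in\Lambda$ and $\lambda_\alpha(0)^\top x_0\ge0$, a contradiction. With this $w$, for every $i$,

$$J_i(x_0,w+sv)=s^2a_i(v)+2s\langle(0,v),(x_0,w)\rangle_i+J_i(x_0,w)\to-\infty\qquad(s\to\infty).\tag{10}$$

So no $x_0\in O$ has a weakly efficient control. This proves statement 2.

If $T>T_0$, we can choose $v\neq0$ to vanish on $[0,T-T_0]$. Such a $v$ is not analytic, so $\Lambda=\emptyset$ and $O=\mathbb R^n$. This proves statement 3.

Every horizon satisfying (9) is degenerate, so $T^*\ge T_0$. Suppose that $T=T_0<\infty$ and $\Lambda=\emptyset$. Then (10) with $x_0=0$ gives a control for which all $a_i$ are negative. They stay negative if this control is set to zero on a short initial interval. That produces a degenerate horizon below $T_0$, which is impossible. So $\Lambda\ne\emptyset$, the pair $(0,v)$ satisfies (9), and $T^*=T_0$. $\square$

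This gives a description of all efficient controls that uses only the family (8).

**Algorithm 3.3** Let $\mathcal E(x_0)$ be the set of extremals (8) with $\alpha\in\mathcal A$ and $x(0)=x_0$.

1. If $T<T^*$, the Pareto efficient controls are exactly the members of $\mathcal E(x_0)$ that no member of $\mathcal E(x_0)$ dominates.
2. If $T=T^*$, take the same list. Delete each $\hat u$ for which some tail $\hat u|_{[t,T]}$, $0<t<T$, is strictly dominated by an extremal on $[t,T]$ starting from $\hat x(t)$. The remaining controls are exactly the Pareto efficient ones.
3. If $T>T^*$, there are none.

**Proof.** Efficient controls pass these tests, where for the tails we use concatenation. Conversely, if $T<T^*$, Theorem 3.2.1 shows that a dominated control is dominated by an efficient one, and hence by an extremal.

Let $T=T^*$, and let $\hat u$ pass both tests. Suppose that $u$ strictly dominates $\hat u$. By continuity, for small $t>0$ the control $u|_{[t,T]}$, applied from $\hat x(t)$, strictly dominates the tail of $\hat u$. By Theorem 3.2.1 an extremal then does so too, a contradiction. So $\hat u$ is weakly efficient. Any control dominating it would also be weakly efficient and would lie in $\mathcal E(x_0)$, which is excluded. $\square$

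**Remark 3.4** For two players, weighted sums suffice in every state dimension. This follows from Dines' theorem [6] that the joint range of two quadratic forms on a real vector space is convex.

If $\hat u$ is weakly efficient, the two forms $(s,v)\mapsto2s\langle(x_0,\hat u),(0,v)\rangle_i+a_i(v)$ are never both negative. For $s\ne0$ this follows by scaling, and for $s=0$ by continuity. By (S), taking $s=1$, the control $\hat u$ minimizes some $J_\alpha$.

If $T<T^*$, the same argument applied to $a_i-\delta\|\cdot\|^2$ shows that some $a_\alpha$ is coercive. Together with (10), this shows that for $N=2$ we have $T<T^*$ if and only if some $J_\alpha$ has a minimum for every $x_0$. So [7, Theorem 3.9] holds for all $n$. $\square$

**Example 3.5** With three players and $n=2$, both conclusions of Remark 3.4 fail. Let $\ell_1,\ell_2,\ell_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Consider $\dot x=u$ and

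$$J_i=\int_0^T|u|^2dt+\big(\ell_j^\top x(T)\big)\big(\ell_k^\top x(T)\big),\qquad\{i,j,k\}=\{1,2,3\}.$$

Among any three real numbers, two have a nonnegative product. So $\max_ia_i(v)\ge\|v\|^2$ and $T^*=\infty$. Pareto solutions therefore exist for every $x_0$ and every $T$.

On the other hand, each $Q_{\alpha T}$ has trace $-1/2$, and hence an eigenvalue at most $-1/4$. For $T>4$, constant controls along a corresponding eigenvector drive $J_\alpha$ to $-\infty$. So every weighted sum is unbounded below. In particular, Theorem 2.4 can fail for every finite error if no switching bound is assumed. $\square$

## 4 Concluding Remarks

We have shown that in a game with switching bound $\Delta$, efficient controls are global minimizers of a weighted sum up to $10N\Delta$. The maximum principle for Pareto efficiency is the infinitesimal case of this estimate. Example 2.9 shows that the weight attaining the horizon-independent bound cannot in general be required to satisfy the maximum principle exactly. For the regular finite-horizon linear quadratic game, the existence of Pareto solutions for all initial states is decided by one critical horizon.

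Three questions remain open. The first is the best constant in Theorem 2.4, which for large $N$ lies between $1/18$ and $10$. The second is to determine which initial states have Pareto solutions when $T=T^*$, beyond the test in Algorithm 3.3. The third is the linear quadratic game with singular $R_i$, since the proof of Theorem 3.2 uses the invertibility of every $R_\alpha$.
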